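\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Neural Collapse under Arbitrary Class Imbalance:\\ An Exact Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse (NC) says that on balanced data the cross-entropy (CE) loss is minimized by a regular simplex. We determine what replaces this simplex for arbitrary class sizes, in the unconstrained feature model with normalized features, normalized classifier vectors and learnable biases. With $K$ classes, feature dimension $d\ge K-1$, and any scale factor $\gamma$, class weights and additive margins, the minimizer is unique up to symmetry, and its squared distances have the form $r_j+r_k$. Only two phases exist: an orthocentric simplex of full dimension, or one class opposite to all the others. For the ordinary loss, minority collapse occurs if and only if one class is at least $(1+\e^{4\gamma})/2$ times as large as all the others together. The solution identifies every combination of weights and margins that restores standard NC. It also shows that, beside $K_1\ge3$ balanced classes, vanishingly rare classes have mutual cosine $1/(K_1-1)$. We prove that gradient flow reaches the minimizer from almost every starting point when $d\ge K$, and that this fails in general when $d=K-1$. Finally, we determine the cost of having far fewer dimensions than classes. For Zipf frequencies with exponent $\alpha$, it is asymptotically $\gamma^2/(2d)$ if $\alpha<1$, has an explicit logarithmic correction if $\alpha=1$, and is of order $d^{1-2\alpha}$ if $\alpha>1$, up to the onset of minority collapse.
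\end{abstract}

\section{Introduction}

Neural collapse (NC) \citep{papyan} is the observation that, late in the training of a classifier, the features of each class shrink to one point, these points form a simplex equiangular tight frame (ETF), and the classifier vectors align with them. On balanced datasets it is explained by the unconstrained feature model, which treats the features as free variables. In that model the cross-entropy (CE) loss is minimized exactly by the NC configurations, both with weight decay \citep{zhu} and with normalized features \citep{lu,graf,yaras}.

Real datasets are often long-tailed and contain many different class sizes, so a basic question is what replaces the ETF. \citet{fang} discovered \emph{minority collapse}: under strong imbalance, the classifier vectors of the small classes merge. With weight decay, \citet{hong} proved that the minimizer has a block structure, and they found the sharp threshold for minority collapse when there are two class sizes. \citet{thrampoulidis} and \citet{behnia} described the limit of vanishing regularization, with explicit angles for two class sizes. Formulas for arbitrary class sizes are known for the squared loss \citep{dang23}, and for CE with nonnegative features, where the class centers become orthogonal \citep{dang24}.

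Less is known for normalized features. For contrastive losses, \citet{yi} gave conditions under which the tail classes merge. \citet{nguyen} reduced the optimal geometry to a convex program, and gave a sufficient condition for minority collapse with one large class and equal small classes. Our starting point is the work of \citet{li}, who study CE with normalized features, normalized classifier vectors and learnable biases. They prove that averaging the loss class by class restores standard NC, and they analyze an open-set setting with empty classes. Class-wise averaging removes the imbalance from the optimization problem. The minimizer of the ordinary loss, in which the imbalance is present, was left undetermined.

In this paper we solve this model for arbitrary class sizes, class weights and additive margins (Theorem~\ref{thm:main}). To our knowledge, this is the first exact description of the CE minimizer for arbitrary class sizes at a finite logit scale and without a sign constraint on the features. It gives a necessary and sufficient condition for minority collapse (Theorem~\ref{thm:threshold}), all weights and margins that restore NC (Corollary~\ref{cor:rebalance}), and the geometry of vanishingly rare classes (Theorem~\ref{thm:open}). We then find the dimension from which gradient flow is guaranteed to reach the minimizer (Theorem~\ref{thm:landscape}), and prove a conjecture of \citet{yaras} along the way. Lastly, we bound the optimal loss from both sides when the dimension is too small for the exact solution (Theorem~\ref{thm:dimension}). In this model, the bounds prove the inverse-width scaling law that \citet{liu} proposed from heuristics and experiments.

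The proofs for balanced data bound the loss from below by a linear function of the logits. We follow the same plan, but index the bounds by couplings of the class distribution with itself, as in the dual of entropic optimal transport; see \citet{shi} for the link between softmax losses and transport. The main observation is that the optimal coupling is always a diagonal matrix plus a matrix of rank one.

\section{Preliminaries}

Consider $K\ge3$ classes. Class $k\in[K]=\{1,\dots,K\}$ has $n_k\ge1$ samples, whose features form a list $\mathcal F_k$ in $\R^d$ with mean $\bar{\bm x}_k$, and $N=\sum_kn_k$. The features $\mathcal F$ and the classifier vectors $\bm W=(\bm w_k)$ are free unit vectors. The biases $\bm b\in\R^K$ are free and are not penalized.

\subsection{Classification}

Fix a scale factor $\gamma>0$ and margins $m_1,\dots,m_K\in\R$. A feature $\bm x\in\mathcal F_k$ has logits and Softmax outputs
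\[
z_j(\bm x)=\gamma\ip{\bm w_j}{\bm x}-b_j-\gamma m_k\delta_{jk},\qquad
P_j(\bm x)=\frac{\e^{z_j(\bm x)}}{\sum_l\e^{z_l(\bm x)}} .
\]
Plain CE has $\bm m=\bm0$. Nonzero margins are used by \citet{wang} and \citet{cao}. Let $\mathcal S_K$ be the set of probability vectors in $\R^K$ with positive entries. For class weights $\bm p\in\mathcal S_K$, the loss is
\begin{equation}\label{eq:loss}
f(\bm W,\bm b,\mathcal F)=-\sum_{k=1}^K\frac{p_k}{n_k}\sum_{\bm x\in\mathcal F_k}\log P_k(\bm x).
\end{equation}
The ordinary, globally averaged loss has $p_k=n_k/N$, and the class-wise averaged loss has $p_k=1/K$. \emph{Standard NC} means that $\bm x=\bm w_k$ for all $\bm x\in\mathcal F_k$ and that $\ip{\bm w_j}{\bm w_k}=-1/(K-1)$ for all $j\ne k$.

\subsection{Orthocentric simplices}

A simplex is \emph{orthocentric} if its altitudes meet in a point, or equivalently if its squared edge lengths can be written as $r_j+r_k$ \citep{edmonds}. The ETF is the case $r_k=K/(K-1)$. We need a family of such configurations indexed by $\bm v\in\mathcal S_K$. Call $\bm v$ \emph{spread} if $\max_kv_k<1/2$, and in that case put
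\begin{equation}\label{eq:r}
c(\bm v)=\Big(\sum_{k=1}^K\frac{v_k(1-v_k)}{1-2v_k}\Big)^{-1},\qquad r_k(\bm v)=\frac{c(\bm v)}{1-2v_k}.
\end{equation}
Otherwise exactly one index $k_0$ has $v_{k_0}\ge1/2$. We then call $\bm v$ \emph{dominated} and put
\begin{equation}\label{eq:rdom}
c(\bm v)=0,\qquad r_{k_0}(\bm v)=4,\qquad r_k(\bm v)=0\quad(k\ne k_0).
\end{equation}

\section{Main Results}

All proofs are in the Appendix.

\subsection{Neural Collapse on Imbalanced Datasets}

\begin{theorem}[Exact solution]\label{thm:main}
For every $\bm p\in\mathcal S_K$, $\gamma>0$ and $\bm m\in\R^K$, there is exactly one pair $\bm v\in\mathcal S_K$, $\tau>0$ such that, with $r_k=r_k(\bm v)$,
\begin{equation}\label{eq:fixed}
p_k=\tau v_k\big(1-v_k+v_k\e^{\gamma(r_k-m_k)}\big),\qquad k\in[K].
\end{equation}
In every dimension,
\[
f\ \ge\ f^\star:=\sum_{k=1}^Kp_k\log\Big(1+\frac{1-v_k}{v_k}\,\e^{-\gamma(r_k-m_k)}\Big).
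\]
The bound is attained when $d\ge K-1$, and equality holds if and only if
\begin{itemize}
\item (collapse and alignment) $\bm x=\bm w_k$ and $\|\bm w_k\|=1$ for all $k$ and all $\bm x\in\mathcal F_k$;
\item (angles) $\ip{\bm w_j}{\bm w_k}=1-\frac12(r_j+r_k)$ for all $j\ne k$;
\item (biases) $b_k=b^\star-\log v_k-\frac\gamma2r_k$ for all $k$, with some $b^\star\in\R$.
\end{itemize}
If $\bm v$ is spread, the $\bm w_k$ are the vertices of a $(K-1)$-dimensional orthocentric simplex and $\sum_kv_k\bm w_k=\bm0$. If $\bm v$ is dominated, $\bm w_k=-\bm w_{k_0}$ for all $k\ne k_0$. All of this remains true if the features and classifier vectors range over the closed unit ball.
\end{theorem}

From now on $\bm v$, $\tau$, $c=c(\bm v)$ and $r_k$ denote this solution. For $p_k=1/K$ and $\bm m=\bm0$ we get $v_k=1/K$ and recover the CE theorem of \citet{li}.

Imbalance therefore preserves both within-class collapse and the alignment of features with classifier vectors. It changes the angles, but only through one number for each class. In particular, any four distinct classes satisfy
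\[
\ip{\bm w_i}{\bm w_j}+\ip{\bm w_k}{\bm w_l}=\ip{\bm w_i}{\bm w_k}+\ip{\bm w_j}{\bm w_l},
\]
whatever the class sizes, weights, margins and scale. The theorem also rules out partial minority collapse: if any two classifier vectors coincide, then all but one do. The next result says when this happens.

\begin{theorem}[Minority collapse]\label{thm:threshold}
Let $\bm m=\bm0$, $d\ge K-1$ and $p_1\ge\dots\ge p_K$. If
\begin{equation}\label{eq:threshold}
\frac{p_1}{1-p_1}\ \ge\ \frac{1+\e^{4\gamma}}2,
\end{equation}
then every minimizer has $\bm w_2=\dots=\bm w_K=-\bm w_1$. Otherwise $\bm v$ is spread, the $\bm w_k$ are affinely independent, and
\[
p_j>p_k\iff v_j>v_k\iff r_j>r_k .
\]
If moreover $p_1<1/2$, then for every $\gamma>0$ and all $j\ne k$,
\begin{equation}\label{eq:cos}
-\frac{2p_1}{1-2p_1}\le\ip{\bm w_j}{\bm w_k}\le\frac{p_1}{1-p_1}.
\end{equation}
\end{theorem}

Below the threshold, larger classes are thus strictly farther from every other class. Neither \eqref{eq:threshold} nor \eqref{eq:cos} involves the imbalance factor $\max_kn_k/\min_kn_k$; only the share of the largest class matters. On CIFAR100-LT with imbalance factor $100$, for instance, $p_1\approx0.046$, so all optimal cosines lie between $-0.11$ and $0.05$. At the scale $\gamma=8$ used by \citet{li}, minority collapse requires one class to be about $4\times10^{13}$ times as large as the rest of the dataset.

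\subsubsection{All NC-optimal Re-balancing Strategies}

\begin{corollary}\label{cor:rebalance}
Let $d\ge K-1$. The minimizers of \eqref{eq:loss} exhibit standard NC if and only if
\[
p_k\ \propto\ K-1+\exp\Big(\gamma\Big(\frac K{K-1}-m_k\Big)\Big).
\]
\end{corollary}

With equal margins, inverse-frequency weighting is therefore the \emph{only} class re-weighting that gives standard NC. This is the converse of the CE theorem of \citet{li}. Those authors also remark that standard NC had not been proved for logit adjustment. The corollary shows that an additive adjustment achieves it with no re-weighting: for $p_k=n_k/N$, the margins that work are exactly
\[
m_k=\frac K{K-1}-\frac1\gamma\log(\kappa n_k-K+1),\qquad \kappa>\frac{K-1}{\min_jn_j}.
\]
For multiplicative adjustments with two class sizes, \citet{behnia} obtained a result in the same spirit in the unnormalized max-margin model.

\subsection{Neural Collapse in the Open-set Limit}

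\citet{li} regard an empty class as the limit of extreme imbalance. With the exact solution we can take this limit directly.

\begin{theorem}\label{thm:open}
Let $\bm m=\bm0$, $d\ge K-1$ and $3\le K_1<K$. Fix $\gamma$, and let $\bm p\in\mathcal S_K$ tend in any manner to $(\bm p^0,0,\dots,0)$, where $\bm p^0\in\mathcal S_{K_1}$. Let $c^0$ and $r^0_1,\dots,r^0_{K_1}$ be the parameters of the $K_1$-class problem with weights $\bm p^0$, and put $r_k^0=c^0$ for $k>K_1$. Then the minimizers satisfy
\[
\ip{\bm w_j}{\bm w_k}\to1-\tfrac12(r^0_j+r^0_k)\qquad(j\ne k).
\]
In particular, if $\bm p^0$ is uniform, the limiting cosine is $-1/(K_1-1)$ between two common classes, $0$ between a common and a rare class, and $+1/(K_1-1)$ between two rare classes.
\end{theorem}

The orthogonality agrees with the open-set theorems of \citet{li}. However, they find that the classifier vectors of empty classes coincide at configurations attaining their lower bound with finite biases. Theorem~\ref{thm:open} shows that this overlap does not carry over to rare classes. However small their weights, rare classes keep a fixed angle to one another.

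\subsection{Convergence to the Minimizer}

Gradients and Hessians are taken on the product of the unit spheres and the space of biases.

\begin{theorem}\label{thm:landscape}
\begin{enumerate}
\item[(a)] Let $d\ge K$, let $\bm p,\gamma,\bm m$ be arbitrary, and let the biases be either trained or frozen. Every critical point of $f$ with positive semidefinite Hessian is a global minimizer. Gradient flow converges to a global minimizer from almost every starting point.
\item[(b)] Let $d=K-1$, $\gamma>K-1$, $\bm m=\bm0$, $p_k=1/K$ and $n_k=n$, and let the biases be either trained or zero. For all large $n$, $f$ has a local minimizer that is not global.
\end{enumerate}
\end{theorem}

\citet{yaras} proved the first assertion of (a) for balanced data and zero biases, assuming $d>K$ and $\gamma<2(d-2)(1+(K\bmod2)/K)^{-1}$. They conjectured that the bound on $\gamma$ can be dropped, and also that the landscape stays benign in low dimension. Part (a) proves the first conjecture. Part (b) shows that a benign landscape cannot be guaranteed once $d<K$. Like theirs, our proof of (a) perturbs in an unused direction, an idea from low-rank semidefinite programming \citep{journee}.

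\subsection{Fewer Dimensions than Classes}

In face recognition and language modeling $K$ is much larger than $d$, and the simplex of Theorem~\ref{thm:main} does not fit. Let $f_d^\star$ be the infimum of $f$ in dimension $d$. For $p_1\ge\dots\ge p_K$ and $0\le\ell<K$, put
\[
V_\ell=\sum_{k>\ell}v_k,\qquad U_\ell=\sum_{k>\ell}v_k^2,\qquad\Gamma=1+\gamma .
\]

\begin{theorem}\label{thm:dimension}
There is an absolute constant $C$ with the following property. Let $\bm m=\bm0$ and suppose that \eqref{eq:threshold} fails. Then for all $d\ge1$ and $0\le\ell<K$,
\begin{equation}\label{eq:lower}
\frac{f_d^\star-f^\star}\tau\ \ge\ \frac{(\gamma cV_\ell)^2}{2d}-C\Gamma^5\Big(\frac{V_\ell^2}{d^{5/4}}+U_\ell\Big).
\end{equation}
If in addition $\ell\ge\Gamma$ and $d':=d-\ell-1\ge\Gamma^2$, then
\begin{equation}\label{eq:upper}
\frac{f_d^\star-f^\star}\tau\ \le\ \frac{(\gamma cV_\ell)^2}{2d'}+C\Gamma^4\Big(\frac{V_\ell^2}{d'^2}+U_\ell\Big).
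\end{equation}
\end{theorem}

The upper bound gives each of the $\ell$ largest classes its own dimension and lets the tail share the remaining ones. The error terms are polynomial in $\gamma$, so the bounds can also be used when $\gamma$ grows like $\log K$. For fixed $\gamma$ they give the following scaling law, where $\zeta$ is the Riemann zeta function.

\begin{corollary}\label{cor:zipf}
Fix $\gamma>0$ and $\alpha\ge0$. Let $\bm m=\bm0$, $p_k\propto k^{-\alpha}$, $d\to\infty$ and $K/d\to\infty$. Then
\[
f_d^\star-f^\star=\begin{cases}
(1+o(1))\,\dfrac{\gamma^2}{2d}, & \alpha<1,\\[8pt]
(1+o(1))\,\dfrac{\gamma^2}{2d}\Big(1-\dfrac{\log d}{\log K}\Big)^2, & \alpha=1,\\[8pt]
\Theta(d^{\,1-2\alpha}), & \alpha>1\text{ and }\zeta(\alpha)>1+\dfrac2{1+\e^{4\gamma}} .
\end{cases}
\]
For the remaining values of $\alpha$, minority collapse occurs and $f_d^\star=f^\star$.
\end{corollary}

\citet{liu} argued that overlaps between representation vectors produce a loss proportional to $1/d$ when frequencies are fairly even, and a faster decay when they are skewed. Their argument assumes approximately isotropic vectors and appeals to the bound of \citet{welch}. Our lower bound also uses Welch's inequality, but it holds for every configuration.

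\subsection{Extensions to Contrastive and Penalized Losses}

For $\bm x\in\mathcal F_k$, consider the Softmax-based contrastive loss of \citet{li} with a learnable bias added for each class:
\[
L_{\rm soft}(\bm x)=-\frac1{n_k}\sum_{\bm x'\in\mathcal F_k}\log\frac{\e^{\gamma\ip{\bm x'}{\bm x}-b_k}}{\sum_j\frac1{n_j}\sum_{\bm x''\in\mathcal F_j}\e^{\gamma\ip{\bm x''}{\bm x}-b_j}} .
\]

\begin{proposition}\label{prop:ext}
Let $\bm m=\bm0$ and $d\ge K-1$.
\begin{enumerate}
\item[(a)] The loss $\sum_k\frac{p_k}{n_k}\sum_{\bm x\in\mathcal F_k}L_{\rm soft}(\bm x)$ has minimum $f^\star$. Its minimizers are exactly the features and biases of Theorem~\ref{thm:main}.
\item[(b)] Drop the normalization and add to $f$ the penalty $\frac{\gamma\lambda}2\sum_k\big(\|\bm w_k\|^2+\frac1{n_k}\sum_{\bm x\in\mathcal F_k}\|\bm x\|^2\big)$, where $0<\lambda<\min_kp_k$. Then minimizers exist, and each satisfies $\bm x=\bm w_k$ for $\bm x\in\mathcal F_k$, $\sum_k\bm w_k=\bm0$, and
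\[
\|\bm w_j-\bm w_k\|^2=\hat r_j+\hat r_k\quad(j\ne k),\qquad \hat r_k=\frac1\gamma\log\Big(1+K\Big(\frac{p_k}\lambda-1\Big)\Big).
\]
\end{enumerate}
\end{proposition}

Part (b) is the Lagrangian form of the layer-peeled model of \citet{fang}, with biases added. There, two classes merge as their weights fall to $\lambda$, so the onset of collapse is set by the smallest classes. Comparing with Theorem~\ref{thm:threshold} shows that this dependence comes from the norm penalty and disappears when each vector is normalized.

\section{Conclusion}

With normalized features, normalized classifier vectors and learnable biases, the unconstrained feature model is exactly solvable under any class imbalance once $d\ge K-1$. The ETF deforms into an orthocentric simplex, and for plain CE, minority collapse occurs only beyond an explicit threshold on the share of the largest class. Gradient flow finds this geometry when $d\ge K$. When $d\ll K$, the same solution determines how the optimal loss scales with $d$. The formula relies on the Softmax and on the biases being trained. We do not determine the imbalanced geometry for binary cross-entropy or for frozen biases, and we make no claim about test error.

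\appendix
\section{Proofs}

\subsection{Basics}

For a probability vector $\bm\mu$ and vectors $\bm y_1,\dots,\bm y_K$, write $\bar{\bm y}_\mu=\sum_k\mu_k\bm y_k$ and
\[
\Var_\mu(\bm y)=\sum_k\mu_k\|\bm y_k\|^2-\|\bar{\bm y}_\mu\|^2=\frac12\sum_{j,k}\mu_j\mu_k\|\bm y_j-\bm y_k\|^2=\min_{\bm o}\sum_k\mu_k\|\bm y_k-\bm o\|^2 .
\]

\begin{lemma}\label{lem:geometry}
Let $\bm v\in\mathcal S_K$. Put $\sigma=1$ if $\bm v$ is spread, and $\sigma=4v_{k_0}(1-v_{k_0})$ if it is dominated.
\begin{enumerate}
\item[(i)] There are unit vectors $\bm u_k\in\R^{K-1}$ with $\|\bm u_j-\bm u_k\|^2=r_j+r_k$ for $j\ne k$ and $\Var_v(\bm u)=\sigma$. In particular, $0\le r_k\le4$. If $\bm v$ is spread, they are affinely independent and $\bar{\bm u}_v=\bm0$.
\item[(ii)] If $\|\bm y_k\|\le1$ for all $k$, then $\Var_v(\bm y)\le\sigma$. Equality forces $\|\bm y_k\|=1$ for all $k$.
\item[(iii)] Formulas \eqref{eq:r}--\eqref{eq:rdom} define continuous functions on the set of probability vectors with at least three positive entries.
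\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm v$ be spread. Since $c=r_k(1-2v_k)$ for every $k$,
\begin{equation}\label{eq:norm}
c+\sum_kv_k^2r_k=\sum_kv_k(1-v_k)r_k=1 .
\end{equation}
Take orthonormal vectors $\bm e_k$ and put $\bm u_k=\sqrt{r_k}\,\bm e_k-\sum_jv_j\sqrt{r_j}\,\bm e_j$. Then $\|\bm u_k\|^2=r_k(1-2v_k)+\sum_jv_j^2r_j=1$. These points have the stated distances, are affinely independent, and satisfy $\bar{\bm u}_v=\bm0$, so they span a space of dimension $K-1$. Part (ii) follows from $\Var_v(\bm y)\le\sum_kv_k\|\bm y_k\|^2$.

Let $\bm v$ be dominated. For (i), take $\bm u_k=-\bm u_{k_0}$ for $k\ne k_0$. For (ii), put $\theta=2v_{k_0}-1\in[0,1)$ and use the center $\bm o=\theta\bm y_{k_0}$:
\[
\Var_v(\bm y)\le v_{k_0}(1-\theta)^2\|\bm y_{k_0}\|^2+\sum_{k\ne k_0}v_k(\|\bm y_k\|+\theta)^2\le v_{k_0}(1-\theta)^2+(1-v_{k_0})(1+\theta)^2=\sigma .
\]
The second inequality is strict unless every $\bm y_k$ is a unit vector.

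For (iii), only points with $v_{k_0}=1/2$ need attention. At such a point all other entries are below $1/2$. As a spread vector approaches it,
\[
\frac1{r_{k_0}}=v_{k_0}(1-v_{k_0})+(1-2v_{k_0})\sum_{k\ne k_0}\frac{v_k(1-v_k)}{1-2v_k}\to\frac14 .
\]
Hence $c\to0$, and $r_k\to0$ for $k\ne k_0$.
\end{proof}

A \emph{coupling} is a symmetric $K\times K$ matrix $\rho$ with positive entries and row sums $p_1,\dots,p_K$. Each normalized column $\rho_{\cdot k}/p_k$ is then a probability vector. Define
\[
H(\rho)=-\sum_{j,k}\rho_{jk}\log\frac{\rho_{jk}}{p_k}+\gamma\sum_km_k(p_k-\rho_{kk}),\qquad
J(\rho,\bm y)=H(\rho)-\frac\gamma2\sum_{j,k}\rho_{jk}\|\bm y_j-\bm y_k\|^2 .
\]

\begin{lemma}\label{lem:identity}
Take any biases, and any features and classifier vectors, not necessarily normalized. Put $\bm y_k=\frac12(\bm w_k+\bar{\bm x}_k)$ and $\bm h_k=\frac12(\bm w_k-\bar{\bm x}_k)$. For every coupling $\rho$,
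\begin{equation}\label{eq:identity}
f=J(\rho,\bm y)+\frac\gamma2\sum_{j,k}\rho_{jk}\|\bm h_j-\bm h_k\|^2+\sum_k\frac{p_k}{n_k}\sum_{\bm x\in\mathcal F_k}\KL\Big(\frac{\rho_{\cdot k}}{p_k}\,\Big\|\,P(\bm x)\Big),
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. If every feature of each class $k$ equals $\bm w_k$ and all the divergences vanish, then for $j\ne k$
\begin{equation}\label{eq:distance}
\gamma\|\bm w_j-\bm w_k\|^2=\log\frac{\rho_{jj}\rho_{kk}}{\rho_{jk}^2}+\gamma(m_j+m_k).
\end{equation}
\end{lemma}

\begin{proof}
For $\bm x\in\mathcal F_k$ and any $\bm q\in\mathcal S_K$,
\[
-\log P_k(\bm x)=\KL(\bm q\,\|\,P(\bm x))-\sum_jq_j\log q_j+\sum_jq_j\big(z_j(\bm x)-z_k(\bm x)\big).
\]
Take $\bm q=\rho_{\cdot k}/p_k$, multiply by $p_k/n_k$, and sum over $\bm x$ and $k$. The entropies and the margins give $H(\rho)$. The biases give $\sum_{j,k}\rho_{jk}(b_k-b_j)$, which vanishes because $\rho$ is symmetric. For the same reason the inner products give
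\[
\gamma\sum_{j,k}\rho_{jk}\ip{\bm w_j-\bm w_k}{\bar{\bm x}_k}=-\frac\gamma2\sum_{j,k}\rho_{jk}\ip{\bm w_j-\bm w_k}{\bar{\bm x}_j-\bar{\bm x}_k}.
\]
The last inner product equals $\|\bm y_j-\bm y_k\|^2-\|\bm h_j-\bm h_k\|^2$, which proves \eqref{eq:identity}. Under the additional assumptions,
\[
\gamma\ip{\bm w_k-\bm w_j}{\bm w_k}-b_k+b_j-\gamma m_k=\log(\rho_{kk}/\rho_{jk}).
\]
Adding the same equation with $j$ and $k$ exchanged gives \eqref{eq:distance}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{A solution of \eqref{eq:fixed} exists.} Let $\Phi_k(\bm v)=1-v_k+v_k\e^{\gamma(r_k(\bm v)-m_k)}$ and $B=\e^{\gamma(4+\max_k|m_k|)}$. By Lemma~\ref{lem:geometry}, $\Phi_k$ is continuous on $\mathcal S_K$ with values in $[1/B,B]$. The map
\[
\bm v\mapsto\Big(\frac{p_k/\Phi_k(\bm v)}{\sum_jp_j/\Phi_j(\bm v)}\Big)_{k\in[K]}
\]
therefore sends the nonempty compact convex set $\{\bm v\in\mathcal S_K:v_k\ge p_k/B^2\text{ for all }k\}$ continuously into itself. By Brouwer's theorem it has a fixed point, which solves \eqref{eq:fixed} with $\tau=\sum_jp_j/\Phi_j(\bm v)$.

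\emph{Lower bound.} Fix any solution $(\bm v,\tau)$. Equation \eqref{eq:fixed} says precisely that
\begin{equation}\label{eq:pi}
\pi_{jk}=\tau v_jv_k\quad(j\ne k),\qquad\pi_{kk}=\tau v_k^2\e^{\gamma(r_k-m_k)}
\end{equation}
is a coupling. For this coupling, $J(\pi,\bm y)=H(\pi)-\gamma\tau\Var_v(\bm y)$. If the features and classifier vectors lie in the unit ball, so do the $\bm y_k$. Lemmas~\ref{lem:identity} and~\ref{lem:geometry}(ii) then give
\begin{equation}\label{eq:bound}
f\ \ge\ H(\pi)-\gamma\tau\sigma .
\end{equation}

\emph{The bound is attained.} Let $\bm w_k$ and all features of class $k$ equal the vector $\bm u_k$ of Lemma~\ref{lem:geometry}(i), and let $b_k=-\log v_k-\frac\gamma2r_k$. For all $j$ and $k$ we have $\ip{\bm u_j}{\bm u_k}=1-\frac12(r_j+r_k)+r_k\delta_{jk}$. The logits of class $k$ are therefore
\[
z_j=\gamma\big(1-\tfrac12r_k\big)+\log v_j+\gamma(r_k-m_k)\delta_{jk},
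\]
and their Softmax is $\pi_{\cdot k}/p_k$. Thus the last two terms of \eqref{eq:identity} vanish. Since $\Var_v(\bm u)=\sigma$, equality holds in \eqref{eq:bound}. The value is $\sum_kp_k\log(p_k/\pi_{kk})=f^\star$. Every configuration with the three listed properties has the same Softmax outputs, and hence the same loss.

\emph{Equality.} Suppose $f=f^\star$. Then $\Var_v(\bm y)=\sigma$, so each $\bm y_k$ is a unit vector. It is a convex combination, with positive coefficients, of $\bm w_k$ and the features of class $k$, so all of these equal $\bm y_k$. The divergences in \eqref{eq:identity} also vanish, so \eqref{eq:distance} gives $\|\bm w_j-\bm w_k\|^2=r_j+r_k$. The $\bm w_k$ thus have the same Gram matrix as the $\bm u_k$, which gives the geometric assertions. Given this Gram matrix, the Softmax outputs determine the biases up to a common constant.

\emph{The solution of \eqref{eq:fixed} is unique.} Fix one global minimizer in dimension $K-1$. The argument above applies to every solution $(\bm v,\tau)$, and shows that its coupling is $\pi_{jk}=p_kP_j(\bm x)$ for $\bm x\in\mathcal F_k$. So all solutions have the same $\pi$. For distinct $j,k,l$ we have $\tau v_k^2=\pi_{jk}\pi_{kl}/\pi_{jl}$. Together with $\sum_kv_k=1$, this determines $\bm v$ and $\tau$. \qed

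\subsection{Proofs of Theorem \ref{thm:threshold}, Corollary \ref{cor:rebalance} and Theorem \ref{thm:open}}

When $\bm m=\bm0$ we have $1\le\Phi_k\le\e^{4\gamma}$ and $1/\tau=\sum_kv_k\Phi_k$. Hence
\begin{equation}\label{eq:compare}
\e^{-4\gamma}\le\tau\le1,\qquad\e^{-4\gamma}\le v_k/p_k\le\e^{4\gamma}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The function $g(t)=t+\e^{4\gamma}t^2/(1-t)$ increases on $[1/2,1)$ from $(1+\e^{4\gamma})/2>1$ to $+\infty$. If $\bm v$ is dominated, \eqref{eq:fixed} gives $p_k=\tau v_k$ for $k\ne k_0$, and $p_{k_0}/(1-p_{k_0})=g(v_{k_0})$. So $k_0=1$ and \eqref{eq:threshold} holds. Conversely, assume \eqref{eq:threshold}. Choose $v_1\ge1/2$ with $g(v_1)=p_1/(1-p_1)$, and put $\tau=(1-p_1)/(1-v_1)$ and $v_k=p_k/\tau$ for $k\ge2$. This is a dominated solution of \eqref{eq:fixed}, and the solution is unique.

If \eqref{eq:threshold} fails, $\bm v$ is therefore spread. Then $\Phi_k=1+v_k(\e^{\gamma c/(1-2v_k)}-1)$, $r_k$ and $p_k=\tau v_k\Phi_k$ are all strictly increasing functions of $v_k$. This proves the ordering. It also gives $1\le\tau\Phi_1$, that is, $v_1\le p_1$. Since $1/c$ is an average of the numbers $(1-v_k)/(1-2v_k)$,
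\begin{equation}\label{eq:c}
\frac{1-2v_1}{1-v_1}\le c\le1,\qquad c\le r_k\le\frac1{1-2v_1},\qquad v_1\le p_1 .
\end{equation}
Substituting these bounds in $\ip{\bm w_j}{\bm w_k}=1-\frac12(r_j+r_k)$ gives \eqref{eq:cos}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rebalance}]
As $K\ge3$, the sums $r_j+r_k$ are all equal only if the $r_k$ are all equal. By \eqref{eq:r}--\eqref{eq:rdom}, this happens only if $\bm v$ is uniform. Conversely, uniform $\bm v$ gives $c=(K-2)/(K-1)$ and $r_k=K/(K-1)$, which is the ETF. By uniqueness, standard NC holds exactly when the uniform vector solves \eqref{eq:fixed} for some $\tau$. This is the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
By \eqref{eq:compare}, $(\bm v,\tau)$ stays bounded, and each of its limit points has the form $((\bm v^0,\bm0),\tau^0)$ with $\bm v^0\in\mathcal S_{K_1}$ and $\tau^0>0$. At $(\bm v^0,\bm0)$, formulas \eqref{eq:r}--\eqref{eq:rdom} give $r_k=r_k(\bm v^0)$ for $k\le K_1$ and $r_k=c(\bm v^0)$ for $k>K_1$. By Lemma~\ref{lem:geometry}(iii) we may pass to the limit in \eqref{eq:fixed}. So $(\bm v^0,\tau^0)$ is the unique solution for $\bm p^0$, and $r_k\to r_k^0$ for all $k$. If $\bm p^0$ is uniform, then $c^0=(K_1-2)/(K_1-1)$ and $r_k^0=K_1/(K_1-1)$ for $k\le K_1$, which gives the three cosines.
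\end{proof}

\subsection{Proof of Theorem \ref{thm:landscape}}

For $\bm x\in\mathcal F_k$ we have $-\log P_k(\bm x)\ge b_k-b_j-\gamma(2+|m_k|)$. Hence the differences between biases are bounded on sublevel sets of $f$, uniformly in the $n_k$.

\emph{Part (a).} Index the features by $i$. Let $k(i)$ be the class of $\bm x_i$, and put
\[
\omega_i=p_{k(i)}/n_{k(i)},\qquad G_{ji}=\gamma\omega_i\big(\delta_{j,k(i)}-P_j(\bm x_i)\big).
\]
Then $\sum_jG_{ji}=0$. At a critical point there are real numbers $\alpha_j,\beta_i$ with
\[
\sum_iG_{ji}\bm x_i=\alpha_j\bm w_j,\qquad\sum_jG_{ji}\bm w_j=\beta_i\bm x_i ,
\]
and $\sum_iG_{ji}=0$ if the biases are trained. Consequently
\begin{equation}\label{eq:multipliers}
\sum_j\alpha_j\bm w_j=\bm0,\qquad\sum_j\alpha_j=\sum_i\beta_i=\sum_{j,i}G_{ji}\ip{\bm w_j}{\bm x_i}.
\end{equation}
With $\bm b$ held fixed, the Hessian along tangent vectors $\bm\xi_j\perp\bm w_j$ and $\bm\chi_i\perp\bm x_i$ is
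\[
Q=\sum_j\alpha_j\|\bm\xi_j\|^2+\sum_i\beta_i\|\bm\chi_i\|^2-2\sum_{j,i}G_{ji}\ip{\bm\xi_j}{\bm\chi_i}
+\gamma^2\sum_i\omega_i\Var_{j\sim P(\bm x_i)}\big(\ip{\bm\xi_j}{\bm x_i}+\ip{\bm w_j}{\bm\chi_i}\big).
\]
Assume that $Q\ge0$ for all tangent vectors.

Suppose first that all $\bm w_j$ are equal. Then every $\beta_i$ is zero. Fix $i$ and a unit vector $\bm e$ orthogonal to $\bm w_1$ and $\bm x_i$, which exists because $d\ge3$. Take $\bm\xi_{k(i)}=\bm e$, $\bm\chi_i=t\bm e$, and all other components zero. Then $Q$ equals a constant minus $2tG_{k(i)i}$, and $G_{k(i)i}>0$. This is negative for large $t$, a contradiction.

So the $\bm w_j$ are not all equal, and $\|\sum_jP_j(\bm x_i)\bm w_j\|<1$ for every $i$. Therefore
\[
\beta_i\bm x_i=\gamma\omega_i\Big(\bm w_{k(i)}-\sum_jP_j(\bm x_i)\bm w_j\Big)
\]
is a nonzero vector in $\mathcal L=\operatorname{span}\{\bm w_j-\bm w_k\}$. Since $\dim\mathcal L\le K-1<d$, there is a unit vector $\bm e\perp\mathcal L$, and it is orthogonal to all features. Taking $\bm\chi_i=\bm e$ and all other components zero gives $Q=\beta_i$. Hence $\beta_i>0$ for all $i$. The number $\ip{\bm w_j}{\bm e}$ does not depend on $j$, and $\sum_j\alpha_j>0$, so \eqref{eq:multipliers} forces this number to be zero.

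We may now take $\bm\xi_j=s_j\bm e$ and $\bm\chi_i=t_i\bm e$ for arbitrary real $s_j,t_i$. The variance terms vanish, so
\[
2\sum_{j,i}G_{ji}s_jt_i\le\sum_j\alpha_js_j^2+\sum_i\beta_it_i^2 .
\]
Let $(\bm W',\bm b',\mathcal F')$ be any other admissible configuration. Applying this inequality in each coordinate and using \eqref{eq:multipliers}, we get $\sum G_{ji}\ip{\bm w'_j}{\bm x'_i}\le\sum G_{ji}\ip{\bm w_j}{\bm x_i}$. The loss is a convex function of the logits with gradient $-G/\gamma$, so
\[
f(\bm W',\bm b',\mathcal F')-f(\bm W,\bm b,\mathcal F)\ge\sum_{j,i}G_{ji}\big(\ip{\bm w_j}{\bm x_i}-\ip{\bm w'_j}{\bm x'_i}\big)+\frac1\gamma\sum_j(b'_j-b_j)\sum_iG_{ji}.
\]
The last term is zero whether the biases are trained or frozen. The critical point is thus a global minimizer.

Gradient flow preserves $\sum_kb_k$ and decreases $f$, so each forward trajectory stays in a compact set. Since $f$ is real analytic, the trajectory converges to a critical point \citep{loja}. The gradient is bounded, so the time-one map of the flow is a diffeomorphism. At a critical point that is not a global minimizer, the Hessian has a negative eigenvalue, so the differential of this map has an eigenvalue larger than $1$. For a $C^1$ map with everywhere invertible differential, the points whose orbits converge to such a fixed point form a null set \citep[Theorem~2]{lee}.

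\emph{Part (b).} By Theorem~\ref{thm:main}, the global minimizers are the standard NC configurations with equal biases. Let $L(\bm W,\bm b,\bm x)=-\log P_1(\bm x)$ be the loss of a feature of class $1$. Let $\bm W$ be an ETF in $\R^{K-1}$, so that $\sum_j\bm w_j=\bm0$ and $\sum_j\bm w_j\bm w_j^\top=\frac K{K-1}\bm I$, and let $\bm b=\bm0$. At $\bm x=-\bm w_1$, the outputs $P_j$ with $j\ne1$ have a common value $q>0$. The Euclidean gradient of $L$ in $\bm x$ is $\gamma q\sum_{j\ne1}(\bm w_j-\bm w_1)=\gamma qK\bm x$. So $\bm x$ is a critical point on the sphere, and the Hessian along any unit tangent vector is
\[
\gamma^2q\frac K{K-1}-\gamma qK>0 .
\]
There is therefore $\delta\in(0,1)$, the same for every ETF, such that $-\bm w_1$ is the only minimizer of $L(\bm W,\bm0,\cdot)$ on the cap $\|\bm x+\bm w_1\|\le\delta$.

For each $n$, single out a feature $\bm x_0\in\mathcal F_1$ and minimize $f$ subject to $\|\bm x_0+\bm w_1\|\le\delta$, normalizing $\sum_kb_k=0$. A minimizer exists. Its loss is at most $f^\star+O(1/n)$, as we see by moving one feature of an NC configuration to $-\bm w_1$. Any sequence $n\to\infty$ thus has a subsequence along which $\bm W$, $\bm b$, $\bm x_0$ and the class means converge. By convexity, replacing the features by their class means does not increase $f$. The unit-ball version of Theorem~\ref{thm:main} then shows that the limit of $\bm W$ is an ETF and the limit of $\bm b$ is $\bm0$. By minimality, $L(\bm W,\bm b,\bm x_0)\le L(\bm W,\bm b,-\bm w_1)$. This inequality passes to the limit, so $\bm x_0+\bm w_1\to\bm0$.

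Hence the cap constraint is inactive for all large $n$, and the constrained minimizer is a local minimizer of $f$. It is not global, because $\bm x_0\ne\bm w_1$. \qed

\subsection{Proofs of Theorem \ref{thm:dimension} and Corollary \ref{cor:zipf}}

Here $\bm v$ is spread and nonincreasing, by Theorem~\ref{thm:threshold}. Write $V=V_\ell$, $U=U_\ell$, $\mathcal E=(f-f^\star)/\tau\ge0$ and $\psi(t)=\e^t-1-t\ge0$. The letter $C$ denotes absolute constants that may change from line to line.

\begin{proof}[Proof of \eqref{eq:lower}]
Fix a configuration in $\R^d$ and let $\bm y_k=\frac12(\bm w_k+\bar{\bm x}_k)$. Since $c\le1$, the claim is immediate unless
\begin{equation}\label{eq:wlog}
\mathcal E\le\Gamma^2V^2/d\qquad\text{and}\qquad\eta:=U/V^2\le1/d ,
\end{equation}
so we assume both.

\emph{Step 1: a coupling adapted to $\bm y$.} The function $\sum_{j,k}\e^{\gamma\ip{\bm y_j}{\bm y_k}+t_j+t_k}-2\sum_kp_kt_k$ of $\bm t\in\R^K$ is at least $\sum_k(\e^{2t_k}-2p_kt_k)$, so it has a minimizer. With $a_k=\e^{t_k}$, stationarity says that
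\[
\rho_{jk}=a_ja_k\e^{\gamma\ip{\bm y_j}{\bm y_k}}
\]
is a coupling. This is the matrix scaling of \citet{sinkhorn}. Let $a=\sum_ka_k$. Both $p_k/(a_ka)$ and $a^2$ lie in $[\e^{-\gamma},\e^\gamma]$, so $|\log(\rho_{jk}/(p_jp_k))|\le4\gamma$. The coupling $\pi$ of \eqref{eq:pi} has the same form, with $\bm u_k$ in place of $\bm y_k$ and $\sqrt\tau\,v_k\e^{\gamma(r_k-1)/2}$ in place of $a_k$. Hence $\Delta_{jk}=\log(\rho_{jk}/\pi_{jk})$ satisfies
\begin{equation}\label{eq:Delta}
|\Delta_{jk}|\le8\gamma,\qquad\Delta_{jk}=\gamma\ip{\bm y_j}{\bm y_k}-\gamma\ip{\bm u_j}{\bm u_k}+t'_j+t'_k
\end{equation}
for some real numbers $t'_k$.

Consider the auxiliary configuration in which the classifier vector and all features of class $k$ equal $\bm y_k$, and $b_k=-\log a_k$. Its Softmax outputs are $\rho_{\cdot k}/p_k$. Applying \eqref{eq:identity} to it, once with $\rho$ and once with $\pi$, gives $J(\rho,\bm y)=J(\pi,\bm y)-\sum_{j,k}\pi_{jk}\Delta_{jk}$. Both couplings have total mass one, so $-\sum\pi_{jk}\Delta_{jk}=\sum\pi_{jk}\psi(\Delta_{jk})$. The original configuration has $f\ge J(\rho,\bm y)$ by \eqref{eq:identity}. Since $\pi_{jk}\ge\tau v_jv_k$, we obtain
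\begin{equation}\label{eq:excess}
\mathcal E\ \ge\ \gamma\sum_kv_k(1-\|\bm y_k\|^2)+\gamma\|\bar{\bm y}_v\|^2+\sum_{j,k}v_jv_k\psi(\Delta_{jk}).
\end{equation}
The elementary inequality $\psi(t)\ge t^2/(2+|t|)$ then gives
\begin{equation}\label{eq:L2}
\sum_{j,k}v_jv_k\Delta_{jk}^2\le8\Gamma\mathcal E .
\end{equation}

\emph{Step 2: the tail has variance at least $c$, up to a small error.} Let $\mu_k=v_k/V$ for $k>\ell$ and $\mu_k=0$ otherwise. Then $\sum_k\mu_k^2=\eta$ and $\sum_k(\mu_k-v_k)^2/v_k\le1/V$. The vector $\bm\mu-\bm v$ has sum zero, and $\bar{\bm u}_v=\bm0$. So \eqref{eq:Delta}, the Cauchy--Schwarz inequality and \eqref{eq:L2} give
\[
\gamma\|\bar{\bm y}_\mu-\bar{\bm y}_v\|^2-\gamma\|\bar{\bm u}_\mu\|^2=\sum_{j,k}(\mu_j-v_j)(\mu_k-v_k)\Delta_{jk}\le\sqrt{8\Gamma\mathcal E}/V .
\]
We also have
\[
1-\|\bar{\bm u}_\mu\|^2=\frac12\sum_{j\ne k}\mu_j\mu_k(r_j+r_k)\ge c-\eta,\qquad
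\|\bar{\bm y}_\mu\|^2\le\|\bar{\bm y}_\mu-\bar{\bm y}_v\|^2+2\|\bar{\bm y}_v\| .
\]
By \eqref{eq:excess}, $\gamma\sum_k\mu_k(1-\|\bm y_k\|^2)\le\mathcal E/V$ and $\gamma\|\bar{\bm y}_v\|\le\sqrt{\gamma\mathcal E}$. Combining these bounds and using \eqref{eq:wlog},
\begin{equation}\label{eq:variance}
\gamma\Var_\mu(\bm y)\ge\gamma c-\gamma\eta-\frac{\mathcal E}V-2\sqrt{\gamma\mathcal E}-\frac{\sqrt{8\Gamma\mathcal E}}V\ \ge\ \gamma c-C\Gamma^2d^{-1/2}.
\end{equation}

\emph{Step 3: moments of the overlaps.} Let $\E$ denote expectation over independent indices $j,k$ with law $\bm\mu$. They coincide with probability $\eta$. Put
\[
\tilde{\bm y}_k=\bm y_k-\bar{\bm y}_\mu,\qquad A_{jk}=\gamma\ip{\tilde{\bm y}_j}{\tilde{\bm y}_k},\qquad\bm\Sigma=\E\,\tilde{\bm y}_k\tilde{\bm y}_k^\top .
\]
Then $\E A^3=\gamma^3\|\E\,\tilde{\bm y}_k^{\otimes3}\|^2\ge0$. Welch's inequality $\|\bm\Sigma\|_F^2\ge(\operatorname{tr}\bm\Sigma)^2/d$ and \eqref{eq:variance} give
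\begin{equation}\label{eq:welch}
\E A^2=\gamma^2\|\bm\Sigma\|_F^2\ \ge\ \gamma^2c^2/d-C\Gamma^3d^{-3/2}.
\end{equation}
Let $D_{jk}=\log(\rho_{jk}/(\tau v_jv_k))=\Delta_{jk}+\gamma r_k\delta_{jk}$. Then $|D_{jk}|\le12\gamma$, and $D_{jk}=A_{jk}+s_j+s_k$ for some real numbers $s_k$. Each row of $A$ has $\bm\mu$-mean zero. Hence, by \eqref{eq:L2} and \eqref{eq:wlog},
\[
\E A^2+2\E s_j^2\le\E D^2\le8\Gamma\mathcal E/V^2+144\gamma^2\eta\le\varepsilon:=152\,\Gamma^3/d .
\]
The row average $R_j=\sum_k\mu_kA_{jk}^2=\gamma^2\tilde{\bm y}_j^\top\bm\Sigma\tilde{\bm y}_j$ satisfies $R_j\le4\gamma^2\|\bm\Sigma\|_F\le4\gamma\sqrt\varepsilon$ and $\E R_j\le\varepsilon$. Therefore
\begin{equation}\label{eq:cross}
\E\big[A_{jk}^2|s_j|\big]\le(\E R_j^2)^{1/2}(\E s_j^2)^{1/2}\le2\sqrt\gamma\,\varepsilon^{5/4}\le C\Gamma^5d^{-5/4}.
\end{equation}

\emph{Step 4: conclusion.} Let $\phi(t)=\psi(t)$ for $t\le0$ and $\phi(t)=t^2/2+t^3/6$ for $t\ge0$. This function is convex, and for all real $t$,
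\[
t^2/2+t^3/6\le\phi(t)\le\psi(t),\qquad|\phi'(t)-t|\le t^2/2 .
\]
Keeping only the terms with $j\ne k$ and $j,k>\ell$ in \eqref{eq:excess}, we get $\mathcal E/V^2\ge\E\phi(D)-C\Gamma^3\eta$. By convexity, and because $\E[A_{jk}s_j]=0$,
\[
\E\phi(D)\ge\E\phi(A)+2\E\big[\phi'(A_{jk})s_j\big]\ge\tfrac12\E A^2+\tfrac16\E A^3-\E\big[A_{jk}^2|s_j|\big].
\]
Now $\E A^3\ge0$, \eqref{eq:welch} and \eqref{eq:cross} give \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Write $\R^d$ as the orthogonal sum of $\R^{d'}$ and the span of orthonormal vectors $\bm e_0,\dots,\bm e_\ell$. For $k>\ell$, let the $\bm\theta_k$ be independent and uniform on $\{\pm1/\sqrt{d'}\}^{d'}$. Define
\[
\bm q_k=\begin{cases}\sqrt{r_k}\,\bm e_k,&k\le\ell,\\ \sqrt c\,\bm\theta_k,&k>\ell,\end{cases}\qquad
\bm o=\sum_{k\le\ell}v_k\bm q_k+\Big(\sum_{k>\ell}v_k^2r_k\Big)^{1/2}\bm e_0,\qquad\bm y_k=\bm q_k-\bm o .
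\]
By \eqref{eq:norm}, $\|\bm o\|^2=1-c$, and so every $\bm y_k$ is a unit vector. With $\E$ now denoting expectation over the $\bm\theta_k$, we have $\E\|\bar{\bm y}_v\|^2=cU+\sum_{k>\ell}v_k^2r_k\le5U$.

Put $s_k=\frac\gamma2(r_k-\|\bm q_k\|^2)$. This is $0$ for $k\le\ell$. For $k>\ell$ it equals $\gamma v_kr_k\le4\gamma v_k\le4$, because $v_k\le1/\ell\le1/\Gamma$. Let the classifier vector and all features of class $k$ equal $\bm y_k$, and let $b_k=-\log v_k-s_k-\gamma\ip{\bm q_k}{\bm o}$. The Softmax output of class $k$ is then proportional to $(\pi_{jk}\e^{\Delta_{jk}})_j$, where now
\[
\Delta_{kk}=0,\qquad\Delta_{jk}=\gamma\ip{\bm q_j}{\bm q_k}+s_j+s_k\quad(j\ne k).
\]
Using $\log t\le t-1$, the divergence term of class $k$ in \eqref{eq:identity}, taken with the coupling $\pi$, is
\[
p_k\log\Big(\frac1{p_k}\sum_j\pi_{jk}\e^{\Delta_{jk}}\Big)-\sum_j\pi_{jk}\Delta_{jk}\le\sum_j\pi_{jk}\psi(\Delta_{jk}).
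\]
Hence $\mathcal E\le\gamma\|\bar{\bm y}_v\|^2+\sum_{j\ne k}v_jv_k\psi(\Delta_{jk})$. For $j\ne k$,
\[
\E\psi(\Delta_{jk})=\psi(s_j+s_k)+\e^{s_j+s_k}\big(\E\,\e^{\gamma\ip{\bm q_j}{\bm q_k}}-1\big).
\]
The last bracket is zero unless $j,k>\ell$. In that case it equals $\cosh(\gamma c/d')^{d'}-1\le\e^t-1\le t+t^2$, where $t=\gamma^2c^2/(2d')\le1/2$. Since $0\le s_k\le4$ and $\sum_kv_ks_k\le4\gamma U$,
\[
\sum_{j,k}v_jv_k\psi(s_j+s_k)\le C\gamma U,\qquad\Big(\sum_{k>\ell}v_k\e^{s_k}\Big)^2\le V^2+C\gamma U .
\]
Thus $\E\mathcal E\le V^2(t+t^2)+C\gamma U$, and some choice of the $\bm\theta_k$ gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zipf}]
Let $\alpha\le1$. Then $p_1\to0$, so \eqref{eq:c} and \eqref{eq:fixed} give $c\to1$, $\tau\to1$, and $v_k/p_k\to1$ uniformly in $k$. Fix $\delta\in(0,1)$ and take $\ell=\lfloor\delta d\rfloor$. If $\alpha<1$, then $V_\ell\to1$ and $\ell v_\ell\le1-V_\ell\to0$. If $\alpha=1$, then $V_\ell\sim\log(K/d)/\log K$ and $\ell v_\ell\sim1/\log K$. In both cases $U_\ell\le v_\ell V_\ell=o(V_\ell^2/d)$. By Theorem~\ref{thm:dimension}, the ratio of $f_d^\star-f^\star$ to the stated main term has lower limit at least $1$ and upper limit at most $1/(1-\delta)$. Now let $\delta\to0$.

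Let $\alpha>1$. Then $p_1/(1-p_1)$ exceeds $1/(\zeta(\alpha)-1)$ and tends to it. If $\zeta(\alpha)\le1+2/(1+\e^{4\gamma})$, then \eqref{eq:threshold} holds and the minimizer lies on a line, so $f^\star_d=f^\star$. Otherwise \eqref{eq:threshold} fails for large $K$.

In this case $c$ stays bounded away from zero. Indeed, suppose $c\to0$ along a subsequence. Then $v_1\to1/2$ by \eqref{eq:c}. By \eqref{eq:compare}, $v_3$ is bounded away from zero, so $v_2\le1-v_1-v_3$ is eventually bounded away from $1/2$. Hence $r_k\to0$ uniformly over $k\ge2$, and $r_1\to4$ by \eqref{eq:norm}. Equation \eqref{eq:fixed} then gives $p_1/(1-p_1)\to(1+\e^{4\gamma})/2$, a contradiction.

By \eqref{eq:compare}, $\tau=\Theta(1)$, $V_\ell=\Theta(\ell^{1-\alpha})$ and $U_\ell=\Theta(\ell^{1-2\alpha})$ for $1\le\ell\le K/2$, with constants depending only on $\alpha$ and $\gamma$. Taking $\ell=\lfloor d/2\rfloor$ in \eqref{eq:upper} gives the upper bound. Taking $\ell=Md$ in \eqref{eq:lower}, the main term has order $M^{2-2\alpha}d^{1-2\alpha}$, while $U_\ell$ has order $M^{1-2\alpha}d^{1-2\alpha}$. A sufficiently large fixed integer $M$ gives the lower bound.
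\end{proof}

\subsection{Proof of Proposition \ref{prop:ext}}

(a) Apply Jensen's inequality to each class average in the denominator of $L_{\rm soft}$. This shows that the contrastive loss is at least $f$ evaluated at $\bm w_j=\bar{\bm x}_j$, with equality when every class is collapsed. These $\bm w_j$ lie in the unit ball, so the claim follows from the unit-ball version of Theorem~\ref{thm:main}.

(b) Use the coupling with $\rho_{jk}=\lambda/K$ for $j\ne k$ and $\rho_{kk}=(\lambda/K)\e^{\gamma\hat r_k}$. Then
\[
J(\rho,\bm y)=H(\rho)-\gamma\lambda\sum_k\|\bm y_k\|^2+\frac{\gamma\lambda}K\Big\|\sum_k\bm y_k\Big\|^2 .
\]
The penalty is at least $\gamma\lambda\sum_k\|\bm y_k\|^2$, with equality if and only if $\bm x=\bm w_k$ for all $k$ and all $\bm x\in\mathcal F_k$. By Lemma~\ref{lem:identity}, the penalized loss is therefore at least $H(\rho)$. Equality forces $\bm x=\bm w_k$, $\sum_k\bm w_k=\bm0$ and \eqref{eq:distance}, which is the stated formula for the distances.

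To attain the bound, let $\bm w_k$ and all features of class $k$ equal $\sqrt{\hat r_k}\,\bm e_k-\frac1K\sum_j\sqrt{\hat r_j}\,\bm e_j$. These vectors sum to zero and span $K-1$ dimensions. With $b_k=\frac\gamma2(\|\bm w_k\|^2-\hat r_k)$, the logits of class $k$ are $\frac\gamma2(\|\bm w_k\|^2-\hat r_k)+\gamma\hat r_k\delta_{jk}$. Their Softmax is $\rho_{\cdot k}/p_k$, so equality holds. \qed

\end{document}
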